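# Well-behaved piecewise linear approximation of arbitrary data sets: exact formulations and the limits of the difference-of-convex representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ploussard, Li and Pavičević showed that a continuous piecewise linear (CPWL) interpolation of data in general position in $\mathbb R^d$ has a well-behaved version, in which each affine piece passes through $d+1$ data points. We strengthen this theorem. General position is unnecessary, the pieces can be tilted independently, and any max–min formula for the function can be kept. If only an error tolerance must be kept, the pieces can be moved into an explicit finite set. Minimizing the number $P$ of pieces then becomes exactly a set covering problem, with integrality gap $O(d\log 2P)$. We also show that the size $(P^+,P^-)$ of a difference-of-convex (DC) representation can always be kept if and only if $d=1$ or $\min(P^+,P^-)=1$. Otherwise the size may have to grow to $\Omega(P^+P^-)$, and we give feasible DC fitting problems that the known big-M values make infeasible. We then obtain a formulation with the same binary variables whose big-M values are always valid and do not depend on $P^\pm$.

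## 1 Introduction

A continuous piecewise linear (CPWL) function agrees at each point with one of finitely many affine functions, called its pieces. Such functions allow a measured nonlinear relationship to enter a mixed-integer linear programming (MILP) model. Since that model grows with the number of pieces, one looks for an accurate fit with few pieces. This search can itself be written as a MILP problem ([TV12]).

For one-dimensional data, exact formulations are given in [RK20, KM20] and tightened in [Plo24]. For two-dimensional data, [AS98] approximates the least number of triangles of a fitting surface within a logarithmic factor. For convex surfaces, logarithmic guarantees come from set covering ([MS95, BG95]).

Less is known for nonconvex fits in general dimension. The recent work [DNL26] derives lower bounds from hypergraph coloring, for fits that need not be continuous. For continuous fits, [KL21] gives a MILP formulation based on the difference-of-convex (DC) representation. The closest work to ours is [PLP25], which tightens that formulation. Its main theorem states that, for data in general position, every CPWL interpolation has a well-behaved version. Big-M values for well-behaved solutions are then computed in $O(2^{d+1}N^{d+2}d)$ operations for $N$ points.

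Two problems are left open in [PLP25]: data that are not in general position, such as lattices, and faster preprocessing. A third question arises when the theorem is applied. The MILP problem fixes the size of the DC representation, but the theorem does not control that size for the well-behaved version.

This paper answers all three questions and makes four contributions. First, we prove the theorem for arbitrary data, with independent tilts, a preserved max–min formula, and a finite set of candidate pieces (Theorem 1). Second, we obtain big-M values that do not depend on the number of pieces, in $O(N^d\log N)$ operations (Theorem 2, Proposition 1). Third, we reduce the minimization of the number of pieces exactly to set covering, which yields a logarithmic approximation in every fixed dimension (Theorem 3). Fourth, we determine when the DC size can be kept, and show what fails otherwise (Theorems 4 and 5, Corollary 1).

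We borrow three tools: the two-point lemma behind the max–min representation of [Ovc02], rounding by random nets ([HW87, BG95, ERS05]), and the method of [Ata86, CL85] for the convex hull of the crossings of lines. The idea of moving a piece to a vertex of a polyhedron is from [PLP25].

Section 2 fixes the notation and Section 3 states the formulations. Section 4 proves the main theorem, Section 5 applies it, and Section 6 treats the DC representation. Section 7 concludes.

## 2 Background

Write $[n]=\{1,\dots,n\}$. Let $S=(x_i,z_i)_{i\in[N]}$ be a data set with $x_i\in\mathbb R^d$, $d\ge1$, and $z_i\in\mathbb R$. Let $D$ be the convex hull of the $x_i$. We assume that the $x_i$ affinely span $\mathbb R^d$; otherwise one works in their affine hull.

A *basis* is a set of $d+1$ indices whose points $x_i$ are affinely independent. The data are in *general position* if every set of $d+1$ indices is a basis. Let $A\cong\mathbb R^{d+1}$ be the space of affine functions on $\mathbb R^d$.

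**Definition 1.** A continuous function $f:D\to\mathbb R$ is *CPWL with pieces* $f_1,\dots,f_P\in A$ if the *domains* $D_k=\{x\in D: f(x)=f_k(x)\}$ cover $D$.

This is Definition 1 of [PLP25], with each compact domain taken as large as possible. As there, domains may overlap or be empty, and they need not be convex or connected. Thus $P$ counts affine functions and not convex regions.

**Definition 2.** For $\varepsilon\ge0$, the function $f$ is an *$\varepsilon$-approximation* of $S$ if $|f(x_i)-z_i|\le\varepsilon$ for all $i$. An *interpolation* is a $0$-approximation. Two functions are *equivalent* if they agree at every $x_i$.

**Definition 3.** A *max–min formula* $\Phi(t_1,\dots,t_P)$ is an expression built from its variables by maxima and minima. The class $DC(P^+,P^-)$ consists of the functions
$$f=f^+-f^-=\max_{j\in[P^+]}f_j^+-\max_{k\in[P^-]}f_k^-=\max_j\min_k\,(f_j^+-f_k^-),\qquad f_j^+,f_k^-\in A.\tag{1}$$

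**Fact 1.** Call $h\in A$ *essential* for a CPWL function $f$ if $f=h$ on a nonempty open subset of $D$. Every list of pieces of $f$ contains all the essential functions, and these form a list of pieces by themselves.

Indeed, off the hyperplanes on which two distinct pieces agree, continuity makes $f$ locally equal to a single piece. Such points are dense in $D$.

**Fact 2** ([Ovc02, Lemma 4.1]). If $f$ is CPWL with pieces $f_1,\dots,f_P$ and $x,x'\in D$, then some $k$ satisfies $f_k(x)\ge f(x)$ and $f_k(x')\le f(x')$.

We recall a proof. Restrict $f$ and its pieces to the segment from $x$ to $x'$, and subtract the chord of $f$ from all of them. This gives a piecewise affine $\varphi$ on $[0,1]$ with $\varphi(0)=\varphi(1)=0$. If $\varphi\equiv0$, take any piece used on an interval. If $\varphi(s)>0$ for some $s$, take the piece used just before the first zero after $s$. If $\varphi(s)<0$, take the piece used just after the last zero before $s$. In each case the piece is nonincreasing and has a zero in $[0,1]$, as required.

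## 3 MILP formulations

The *DC formulation* of [KL21, PLP25] minimizes a function of the errors $e_i$, such as their maximum or their mean, subject to
$$y_i=y_i^+-y_i^-,\qquad 0\le y_i^c-f_j^c(x_i)\le M_i^c(1-\delta_{ij}^c),\tag{2}$$
$$\sum_{j}\delta_{ij}^c\ge1,\qquad \delta_{ij}^c\in\{0,1\},\qquad |y_i-z_i|\le e_i\le\varepsilon.\tag{3}$$
Here $i\in[N]$, $c\in\{+,-\}$, $j\in[P^c]$, and the coefficients of each $f_j^c\in A$ are variables.

Let $A^*_\varepsilon$ be the set of all $h\in A$ such that $|h(x_i)-z_i|=\varepsilon$ for every $i$ in some basis. It has at most $2^{d+1}\binom N{d+1}$ elements. Put
$$L_i=\min_{h\in A^*_\varepsilon}h(x_i),\qquad U_i=\max_{h\in A^*_\varepsilon}h(x_i).$$
The values proposed in [PLP25, Theorem 6] are
$$M_i^+=\min(P^+-1,P^-)(U_i-L_i),\qquad M_i^-=\min(P^--1,P^+)(U_i-L_i).\tag{4}$$

We introduce a second model, the *saddle formulation*. It has one unknown $g_{jk}\in A$ for each $(j,k)\in[P^+]\times[P^-]$. It keeps the objective and (3), and replaces (2) by
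$$-\underline M_i(1-\delta^+_{ij})\le g_{jk}(x_i)-y_i\le\overline M_i(1-\delta^-_{ik})\qquad\text{for all }i,j,k.\tag{5}$$
Constraint (5) says that the selected row and column form a saddle point of the matrix $(g_{jk}(x_i))_{j,k}$, with value $y_i$.

## 4 Well-behaved CPWL approximations of arbitrary data

This section first characterizes the lists of affine functions that can be assembled into a continuous fit. The characterization does not involve domains, which is why the pieces can be tilted independently.

**Definition 4.** A CPWL function is *well-behaved* if each of its domains contains the points $x_i$ of some basis. Let $f$ and $g$ have domains $D_1,\dots,D_P$ and $D'_1,\dots,D'_P$. Then $g$ is a *well-behaved version* of $f$ if it is well-behaved, it is equivalent to $f$, and $x_i\in D_k$ implies $x_i\in D'_k$.

In general position these are Definitions 6 and 7 of [PLP25]. On a lattice, a basis is the appropriate requirement, because $d+1$ affinely dependent points do not determine a gradient.

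**Definition 5.** For $h\in A$, let
$$I^+(h)=\{i: h(x_i)\ge z_i-\varepsilon\},\qquad I^-(h)=\{i: h(x_i)\le z_i+\varepsilon\}.$$
We say that $h$ *covers* the ordered pairs in $I^+(h)\times I^-(h)$. The *tilting region* of $h$ is the polyhedron
$$R_\varepsilon(h)=\{g\in A: I^+(g)\supseteq I^+(h),\ I^-(g)\supseteq I^-(h)\}.$$

**Lemma 1.** Functions $g_1,\dots,g_P\in A$ are the pieces of some CPWL $\varepsilon$-approximation of $S$ if and only if together they cover every pair in $[N]^2$.

*Proof of Lemma 1.* Necessity is Fact 2 with $x=x_i$ and $x'=x_{i'}$.

For sufficiency, let $K_i=\{k: i\in I^+(g_k)\}$. This set is nonempty because $(i,i)$ is covered. Define
$$g=\max_{i\in[N]}\ \min_{k\in K_i}g_k.\tag{6}$$
This function is continuous and equals some $g_k$ at each point. Fix $i'$. The term $i=i'$ gives $g(x_{i'})\ge z_{i'}-\varepsilon$. For every $i$, the pair $(i,i')$ is covered, so some $k\in K_i$ has $g_k(x_{i'})\le z_{i'}+\varepsilon$. Hence $g(x_{i'})\le z_{i'}+\varepsilon$. ∎

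**Lemma 2.** For every $h\in A$, the region $R_\varepsilon(h)$ contains an element of $A^*_\varepsilon$. One can be found in $O(Nd^2)$ arithmetic operations.

*Proof of Lemma 2.* We maintain a function $g\in R_\varepsilon(h)$ and an index set $T$ such that the points $(x_i)_{i\in T}$ are affinely independent and $|g(x_i)-z_i|=\varepsilon$ on $T$. Start with $g=h$ and $T=\varnothing$.

While $|T|\le d$, take a nonzero $u\in A$ that vanishes at these points. Since the data span $\mathbb R^d$, we have $u(x_i)\ne0$ for some $i$. Every index belongs to $I^+(h)\cup I^-(h)$. Therefore $\{s: g+su\in R_\varepsilon(h)\}$ is a closed interval that contains $0$ and has a finite endpoint $s^*$.

At $s^*$, a constraint is active whose index $i$ satisfies $u(x_i)\ne0$. This $x_i$ lies outside the affine hull of the points of $T$. Replace $g$ by $g+s^*u$ and add $i$ to $T$.

After $d+1$ steps, $T$ is a basis. Each step costs $O(Nd)$ for the ratio test and $O(d^2)$ to update the space of functions vanishing on $T$. ∎

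**Theorem 1.** Let $S$ be any data set, and let $f$ be a CPWL $\varepsilon$-approximation of $S$ with pieces $f_1,\dots,f_P$.

**(a)** For *every* choice of $g_k\in R_\varepsilon(f_k)$, $k\in[P]$, there is a CPWL $\varepsilon$-approximation $g$ of $S$ with pieces $g_1,\dots,g_P$.

**(b)** In (a), all the $g_k$ can be chosen in the finite set $A^*_\varepsilon$.

**(c)** The function $f$ has a well-behaved version $g$ whose pieces satisfy, for all $i$ and $k$,
$$f_k(x_i)\ge f(x_i)\Rightarrow g_k(x_i)\ge f(x_i),\qquad f_k(x_i)\le f(x_i)\Rightarrow g_k(x_i)\le f(x_i).\tag{7}$$

**(d)** If $f=\Phi(f_1,\dots,f_P)$ for a max–min formula $\Phi$, then in (a)–(c) one can take $g=\Phi(g_1,\dots,g_P)$.

Given the $f_k$ and the values $f(x_i)$, the pieces in (b) and (c) are computed in $O(PNd^2)$ operations.

*Proof of Theorem 1.* By Lemma 1, the $f_k$ cover all pairs. Each $g_k$ covers every pair that $f_k$ covers, so Lemma 1 gives (a). Lemma 2 gives (b) and the operation count.

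Next we prove (d) in the setting of (a) and (b). The statement $\Phi(t)\ge\theta$ is obtained from the statements $t_k\ge\theta$ using only "and" and "or". Take $\theta=z_i-\varepsilon$. Each of these statements that holds for $t_k=f_k(x_i)$ also holds for $t_k=g_k(x_i)$. Hence $\Phi(g_1,\dots,g_P)(x_i)\ge z_i-\varepsilon$. The same argument with the statements $t_k\le z_i+\varepsilon$ gives the upper bound.

For (c), apply what has been proved to the data set $(x_i,f(x_i))_{i\in[N]}$ with tolerance $0$. The resulting $g$ is equivalent to $f$, and it is given by $\Phi$ whenever $f$ is. The implications (7) are the definition of $R_0(f_k)$. If $x_i\in D_k$, both apply, so $g_k(x_i)=g(x_i)$ and $x_i\in D'_k$. Finally, $g_k\in A_0^*$ means that $g_k(x_i)=f(x_i)=g(x_i)$ on a basis. ∎

**Remark 1.** For data in general position, the existence statement in (c) is Theorem 1 and Corollary 1 of [PLP25]. The procedure given there moves one piece at a time, constrains it by its neighbors, and redraws the adjacent boundaries. Here each piece is constrained at all data points, and continuity comes from (6) or from $\Phi$.

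## 5 Tightening the MILP formulations

We use parts (c) and (d) of Theorem 1 to bound the continuous variables, and then part (b) to remove them.

### 5.1 Choosing the big-M parameters

**Theorem 2.** In the saddle formulation, set
$$\underline M_i=z_i+\varepsilon-L_i,\qquad \overline M_i=U_i-z_i+\varepsilon.\tag{8}$$

**(a)** Every feasible point gives an $\varepsilon$-approximation $g=\max_j\min_k g_{jk}$ with $g(x_i)=y_i$.

**(b)** Suppose that $(y,e,\delta)$ is part of a feasible point of the DC formulation or of the saddle formulation, with *arbitrary* big-M values. Then it is part of a feasible point of the saddle formulation with the values (8). Moreover, $g$ can be taken well-behaved, with every $g_{jk}$ in the convex hull of $A^*_\varepsilon$.

**(c)** Both values in (8) are at most $U_i-L_i$.

*Proof of Theorem 2.* (a) A row with $\delta^+_{ij}=1$ shows that $g(x_i)\ge y_i$. A column with $\delta^-_{ik}=1$ shows that the minimum of every row is at most $y_i$.

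(b) The given point provides affine functions $f_{jk}$ such that
$$\delta^+_{ij}=1\Rightarrow f_{jk}(x_i)\ge y_i,\qquad \delta^-_{ik}=1\Rightarrow f_{jk}(x_i)\le y_i.\tag{9}$$
In the DC case, take $f_{jk}=f_j^+-f_k^-$ and use (2). As in (a), the function $f=\max_j\min_kf_{jk}$ satisfies $f(x_i)=y_i$. Theorem 1(c,d) gives a well-behaved version $g=\max_j\min_kg_{jk}$. By (7), its pieces also satisfy (9).

Each $g_{jk}$ is within $\varepsilon$ of the data on some basis $T$. Evaluation on $T$ is a linear isomorphism $A\to\mathbb R^{d+1}$. It sends $g_{jk}$ into the cube $\prod_{i\in T}[z_i-\varepsilon,z_i+\varepsilon]$, whose vertices are images of elements of $A^*_\varepsilon$. So $g_{jk}$ lies in the convex hull of $A^*_\varepsilon$, and $L_i\le g_{jk}(x_i)\le U_i$ for all $i$. Since $|y_i-z_i|\le\varepsilon$, we get $-\underline M_i\le g_{jk}(x_i)-y_i\le\overline M_i$. Together with (9), this is (5).

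(c) Every index belongs to a basis, so $L_i\le z_i-\varepsilon$ and $U_i\ge z_i+\varepsilon$. ∎

The optimal error of the saddle formulation is therefore at most that of the DC formulation. The binary variables are the same, both fits have at most $P^+P^-$ pieces, and the factors depending on $P^\pm$ in (4) have disappeared. The price is $P^+P^-$ affine unknowns instead of $P^++P^-$, with proportionally more inequalities. The fit need not lie in $DC(P^+,P^-)$.

### 5.2 Computing the bounds

By Theorem 2(b), each coefficient of $g_{jk}$ may be confined between its extreme values over $A^*_\varepsilon$. These bounds can be found without listing that set.

**Proposition 1.** For any data set, all the numbers $L_i$ and $U_i$, and the extreme values of each coefficient over $A^*_\varepsilon$, can be computed in $O(N^d\log N)$ arithmetic operations. The implied constant does not depend on $d$.

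The proof is in Appendix A. These are also the quantities needed in [PLP25], so for fixed $d$ the bound on that preprocessing improves by a factor $N^2/\log N$.

### 5.3 Eliminating the continuous variables

Consider the *covering formulation*
$$\min\sum_{h\in A^*_\varepsilon}w_h\quad\text{s.t.}\quad\sum_{h\text{ covers }(i,i')}w_h\ge1\ \ \text{for all }(i,i')\in[N]^2,\qquad w_h\in\{0,1\}.\tag{10}$$

**Fact 3** ([HW87, BEHW89]). There is an absolute constant $C_0$ with the following property. Consider a finite set system of VC-dimension at most $v$, where $v\ge1$, a probability measure on its ground set, and $0<\eta\le1$. With probability at least $1/2$, a sample of $\lceil C_0(v/\eta)\log(2/\eta)\rceil$ independent points meets every set of measure at least $\eta$. Moreover, the intersections of two half-spaces of $\mathbb R^{d+1}$ have VC-dimension $O(d)$.

**Theorem 3.** Assume that $S$ has a CPWL $\varepsilon$-approximation, and let $P^*$ be the least number of pieces of one.

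**(a)** The optimal value of (10) is exactly $P^*$.

**(b)** The value $\tau$ of its linear relaxation satisfies $\tau\le P^*\le Cd\,\tau\log(2\tau)$, for an absolute constant $C$.

**(c)** For fixed $d$ and rational input, a well-behaved $\varepsilon$-approximation with at most $Cd\,P^*\log(2P^*)$ pieces can be found in expected polynomial time.

*Proof of Theorem 3.* By Lemma 1, every feasible solution of (10) is the list of pieces of an $\varepsilon$-approximation. Conversely, Theorem 1(b) moves the pieces of an optimal approximation into $A^*_\varepsilon$, and by Lemma 1 they cover all pairs. This proves (a), and $1\le\tau\le P^*$.

Let $w$ be optimal for the relaxation. Then $w/\tau$ is a probability measure on $A^*_\varepsilon$. The functions that cover a given pair form an intersection of two half-spaces of $A$, and this set has measure at least $1/\tau$. By Fact 3, a sample of size at most $Cd\,\tau\log(2\tau)$ covers all pairs with probability at least $1/2$. This proves (b).

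For fixed $d$, the relaxation has polynomial size. Solve it, sample until all pairs are covered, form the function (6), and apply Theorem 1(c,d). This proves (c). ∎

**Remark 2.** However many regions the function (6) has, its graph over $D$ can be modeled with $2P$ binary variables $\alpha_k,\beta_k$. Impose $\alpha_k=1\Rightarrow y\ge g_k(x)$ and $\sum_{k\in K_i}\alpha_k\ge1$ for all $i$; this expresses $y\ge g(x)$. Impose $\beta_k=1\Rightarrow y\le g_k(x)$ and $\beta_k\ge\lambda_i$ for $k\in K_i$, with continuous $\lambda\ge0$ and $\sum_i\lambda_i=1$; this expresses $y\le g(x)$.

Table 1 compares the results obtained so far with those of [PLP25].

| | [PLP25] | This paper |
|---|---|---|
| Data | General position | Arbitrary |
| Kept by the well-behaved version | Values, incidences, number of pieces | Also any max–min formula |
| Big-M values | $\min(P^\pm-1,P^\mp)(U_i-L_i)$ | At most $U_i-L_i$ in (5); none in (10) |
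| Computing the bounds | $O(2^{d+1}N^{d+2}d)$ | $O(N^d\log N)$ |
| Integrality gap for the number of pieces | No bound given | $O(d\log 2P^*)$ for (10) |

*Table 1: Comparison of guarantees.*

## 6 Limits of the DC representation

Theorem 1(d) keeps the last expression in (1), but the tilted pieces need not be differences $g_j^+-g_k^-$. This section determines when the DC size can nevertheless be kept. We write $x=(\xi_1,\dots,\xi_d)$.

### 6.1 Keeping the DC size

**Proposition 2.** Let $f\in DC(p,q)$.

**(a)** The function $f$ is equivalent to some $g^+-g^-\in DC(p,q)$ in which $g^+$ and $g^-$ are each well-behaved.

**(b)** If $d=1$ or $\min(p,q)=1$, then $f$ is equivalent to a well-behaved function in $DC(p,q)$.

*Proof of Proposition 2.* For (a), apply Theorem 1(c,d) with $\Phi=\max$ to each $f^c$, viewed as an interpolation of $(x_i,f^c(x_i))_i$. For (b), if $q=1$ then $f$ is a maximum of $p$ affine functions, and if $p=1$ it is a minimum of $q$ affine functions. Theorem 1(c,d) applies in both cases. The case $d=1$ is proved in Appendix B. ∎

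By (a), the inequalities $\sum_i\delta^c_{ij}\ge d+1$ of [PLP25, Theorem 4] lose no vector of fitted values, on any data set, provided the big-M values are large enough.

### 6.2 Forcing the DC size to grow

Call a finite family in $A$ *dissociated* if no nontrivial combination of its members with coefficients in $\{-1,0,1\}$ is zero. Its members are then distinct.

**Lemma 3.** A dissociated family of essential functions of $g\in DC(p',q')$ has at most $p'+q'-1$ members.

*Proof of Lemma 3.* By Fact 1, each member equals some $g_j^+-g_k^-$. Assign to it the edge $(j,k)$ of the complete bipartite graph $K_{p',q'}$. The alternating sum of these differences along a cycle is zero. The assigned edges therefore form a forest. ∎

**Theorem 4.** Let $d,p,q\ge2$. There are a rational data set $S$ in general position and a number $\varepsilon_0>0$ such that $S$ has an interpolation in $DC(p,q)$, while every well-behaved $\varepsilon_0$-approximation $g\in DC(p',q')$ satisfies
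$$p'+q'\ \ge\ p+q+\frac d{d+1}(p-1)(q-1).\tag{11}$$

*Proof of Theorem 4.* **Step 1: the function.** Put $s_1=0$ and $s_j=2^j$ for $j\ge2$. Define $f\in DC(p,q)$ by
$$f_j^+=1+2s_j\xi_1-s_j^2,\qquad f_k^-=2s_k\xi_2-s_k^2.$$
The *cell* $(j,k)$ is the open subset of $\mathbb R^d$ on which $f_j^+$ and $f_k^-$ are the unique maximizers. It contains $(s_j,s_k,0,\dots,0)$, and on it $f$ equals $f_{jk}=f_j^+-f_k^-$. The functions $f_{jk}$ have distinct gradients.

Call a cell *full* if $j=1$ or $k=1$, and *sparse* otherwise. The $p+q-1$ functions of the full cells are dissociated. Indeed, distinct powers of two have no nontrivial vanishing signed sum. So in a vanishing combination, the coefficients of $\xi_1$ and $\xi_2$ rule out every term except $f_{11}$, and $f_{11}=1$.

Allot $d(pq)^2+1$ indices to each full cell and $d$ indices to each sparse cell. Let $\ell_i$ be the function $f_{jk}$ of the cell of index $i$. For now, treat $X=(x_i)_i\in\mathbb R^{dN}$ as a free variable and put $z_i=\ell_i(x_i)$.

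For a set $T$ of $d+1$ indices, let $h_T\in A$ interpolate the data on $T$. Its coefficients are rational functions of $X$, defined wherever $T$ is a basis. Call $T$ *mixed* if its indices are not all allotted to one cell. Let $\mathcal F$ be the family consisting of the functions of the full cells and of the $h_T$ for all mixed $T$.

**Step 2: the points.** We claim that no nontrivial $\{-1,0,1\}$-combination of $\mathcal F$ vanishes identically in $X$. By Step 1, we may assume that it involves $h_T$ for some mixed $T$.

Fix $m\in T$. Choose affinely independent points $x_i^0$, $i\in T\setminus\{m\}$, such that
$$\sum_{i\in T\setminus\{m\}}(\ell_i-\ell_m)(x_i^0)\ne0.\tag{12}$$
This is possible because some $\ell_i-\ell_m$ is nonconstant. Let $x_m^0$ be their barycenter. Any $d$ of these $d+1$ points are affinely independent. Choose the remaining points one by one, off all hyperplanes spanned by earlier points. In the resulting configuration $X^0$, every set of $d+1$ indices other than $T$ is a basis.

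Let $X\to X^0$ through configurations in general position. All members of $\mathcal F$ other than $h_T$ stay bounded. If $h_T$ stayed bounded too, a limit $h$ would satisfy $h(x_i^0)=\ell_i(x_i^0)$ for all $i\in T$. The left side of (12) would then equal $d\,(h-\ell_m)(x_m^0)=0$, which is false. So the combination is unbounded, and the claim follows.

There are finitely many such combinations. Hence, outside a proper algebraic subset of $\mathbb R^{dN}$, the points are in general position and $\mathcal F$ is dissociated. Choose a rational $X$ outside this subset, with each $x_i$ in its own cell. This defines $S$, and $f$ interpolates it.

Fix a norm on $A$. There is $\eta>0$ such that $\mathcal F$ remains dissociated when each member is moved by at most $\eta$. Choose $\varepsilon_0>0$ so that, for every set $T$ of $d+1$ indices, an affine function within $\varepsilon_0$ of the data on $T$ is within $\eta$ of $h_T$.

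**Step 3: the count.** Let $g$ be as in the statement. The right side of (11) is less than $pq+1$, so we may assume $p'+q'\le pq$. Then $g$ has at most $p'q'\le(pq)^2$ essential functions.

In each full cell, one essential function agrees with $g$ at $d+1$ data points, by Fact 1 and the pigeonhole principle. It is therefore within $\eta$ of the function of that cell.

Now let $x_i$ lie in a sparse cell. Some essential function agrees with $g$ at $x_i$. Since $g$ is well-behaved, this function agrees with $g$ on a set $T\ni i$ of $d+1$ indices, so it is within $\eta$ of $h_T$. The set $T$ is mixed, because the cell has only $d$ points. These sets $T$ together contain all $d(p-1)(q-1)$ sparse indices, so at least $\frac d{d+1}(p-1)(q-1)$ of them are distinct.

Take one essential function for each full cell and one for each distinct $T$. By the choice of $\eta$, they form a dissociated family. Lemma 3 gives (11). ∎

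**Corollary 1.** Fix $d,p,q\ge1$. The following statements are equivalent:

1. Every data set in dimension $d$ that has an interpolation in $DC(p,q)$ has a well-behaved interpolation in $DC(p,q)$.
2. $d=1$ or $\min(p,q)=1$.

*Proof of Corollary 1.* Combine Proposition 2(b) and Theorem 4. ∎

**Remark 3.** Consider any well-behaved version of the function $f$ above, with its $pq$ pieces. Each full cell keeps its piece. Each sparse cell receives some $h_T$ with $T$ containing its $d$ indices, and these sets $T$ are distinct since $2d>d+1$. So all $pq$ pieces are dissociated, and none of the DC identities $g_{jk}+g_{j'k'}=g_{jk'}+g_{j'k}$ with $j\ne j'$, $k\ne k'$ survives. This is why (5) drops all of them.

### 6.3 Forcing the big-M parameters to grow

Theorem 4 leaves open the possibility that the values (4), or some multiple of them, are valid for another reason. The next result rules this out.

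**Theorem 5.** Let $P^+=2$ and $P^-=q$, with $(d-1)(q-1)\ge3$. There are $\varepsilon,\kappa>0$ and, for all small $t>0$, data sets $S_t$ of $N=2dq$ points in general position such that:

**(a)** $S_t$ has an interpolation in $DC(2,q)$;

**(b)** the data and the values (4) stay bounded as $t\to0$;

**(c)** the DC formulation with tolerance $\varepsilon$ is infeasible unless $\max_{i,c}M_i^c\ge\kappa/t-1$.

*Proof of Theorem 5.* Let
$$F(x)=|\xi_1|-\max_{k\in[q]}(2k\xi_2-k^2),$$
which belongs to $DC(2,q)$. For $\sigma=\pm1$ and $k\in[q]$, we have $F=\sigma\xi_1-2k\xi_2+k^2$ on an open neighborhood of $(\sigma k^2,k,0,\dots,0)$. This affine function vanishes on a hyperplane $H_{\sigma,k}$ through that point. The $2q$ hyperplanes are distinct.

Choose $d$ points on each $H_{\sigma,k}$, inside its neighborhood. Choose them one at a time, avoiding the other hyperplanes and the affine hull of any $d$ or fewer earlier points. This is possible because fewer than $d$ earlier points lie on the current hyperplane, so no such hull contains it. We obtain points $x_1^0,\dots,x_N^0$ in general position with $F(x_i^0)=0$. Let $\sigma_i$ be the sign attached to $x_i^0$.

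For a fixed assignment $i\mapsto(j(i),k(i))\in[2]\times[q]$, consider the vectors
$$\big((f^+_{j(i)}-f^-_{k(i)})(x_i^0)\big)_{i\in[N]},\qquad f_j^+,f_k^-\in A.$$
They form a linear subspace of $\mathbb R^N$. Adding the same affine function to all $q+2$ functions changes nothing, so its dimension is at most $(d+1)(q+1)$. The subspace is proper, since
$$N-(d+1)(q+1)=(d-1)(q-1)-2>0.$$
Let $V$ be the union of these finitely many subspaces. Choose $z\notin V$, and choose $\varepsilon>0$ so that the distance from $z$ to $V$ in the maximum norm is at least $2\varepsilon$. Define
$$x_i^t=x_i^0+(t\sigma_iz_i,0,\dots,0),\qquad S_t=(x_i^t,z_i)_{i\in[N]}.$$

For small $t$ we have $F(x_i^t)=tz_i$, so $F/t$ interpolates $S_t$. This is (a). Since the limit points are in general position, the interpolation matrices of all sets of $d+1$ indices have uniformly bounded inverses for small $t$. This gives general position and (b).

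For (c), take a feasible point. Let $M=\max_{i,c}M_i^c$ and $f_{jk}=f_j^+-f_k^-$. By (2), $|f_{jk}(x_i^t)-y_i|\le M$ for all $i,j,k$. The $y_i$ are bounded, so the bound on the inverses shows that every $f_{jk}$ has a gradient of norm $O(M+1)$, uniformly in $t$.

Choose $j(i)$ and $k(i)$ with $\delta^+_{i,j(i)}=\delta^-_{i,k(i)}=1$, so that $f_{j(i)k(i)}(x_i^t)=y_i$. Then
$$2\varepsilon\le\max_i\big|f_{j(i)k(i)}(x_i^0)-z_i\big|\le\varepsilon+C_1(M+1)t,$$
where $C_1>0$ does not depend on $t$ or $M$. Take $\kappa=\varepsilon/C_1$. ∎

**Remark 4.** For small $t$, the true optimal error on $S_t$ is zero, yet the DC formulation with the values (4) is infeasible. By Theorem 2, the saddle formulation with the bounded values (8) attains error zero.

Theorem 6 of [PLP25] is stated only for well-behaved solutions, so it is not contradicted. What fails is the conclusion, drawn at the end of Section 4 of that paper, that the other solutions can be discarded at fixed $(P^+,P^-)$. Theorem 5 covers the triples $(d,P^+,P^-)=(2,2,4)$, $(2,2,6)$ and $(3,2,4)$ used in the experiments there, but it says nothing about those particular data sets.

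## 7 Conclusions

Well-behaved versions exist for every data set, and they can be obtained by independent tilts that keep any max–min formula. This yields a MILP formulation with valid big-M values that do not depend on the number of pieces. It also yields an exact covering formulation with a logarithmic integrality gap. The DC size, in contrast, can always be kept only in dimension one or for convex and concave fits.

Our results are theoretical, and the solution times of (5) and (10) remain to be measured. We do not know whether the order $pq$ in Theorem 4 is the worst possible, or whether the logarithm in Theorem 3 is needed in fixed dimension.

## Appendix A. Proof of Proposition 1

Take a set $T$ of $d-1$ indices with affinely independent points, and a sign for each of them. (If $d=1$, then $T$ is empty.) The functions $h\in A$ with $h(x_i)=z_i\pm\varepsilon$ on $T$, for the chosen signs, form a two-dimensional plane $\Pi$.

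Each $x_i$ outside the affine hull of the points of $T$ gives the lines $\{h\in\Pi: h(x_i)=z_i\pm\varepsilon\}$. The lines of $i$ and $i'$ have different directions exactly when $T\cup\{i,i'\}$ is a basis. Thus $A^*_\varepsilon$ is the union, over all these planes, of the crossing points of their lines.

In each plane we follow [Ata86, CL85]. Delete repeated lines and sort the rest into parallel classes, in cyclic order of direction. Let $w$ be a vertex of the convex hull of the crossing points. On each line through $w$, all crossing points lie on one closed ray starting at $w$. This has two consequences.

First, every line of the family through $w$ is outermost in its class. Otherwise, parallels on both sides of it would cross a second line through $w$ on both sides of $w$.

Second, take two of the lines through $w$ as coordinate axes, oriented so that their crossing points have nonnegative coordinates. A line of positive slope that misses $w$ meets one of the axes at a negative coordinate. So every line of the family with positive slope passes through $w$. Hence $w$ lies on lines from two cyclically consecutive classes.

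Each pair of consecutive classes therefore contributes at most four candidates for $w$. The hull of these $O(N)$ candidates is found in $O(N\log N)$ operations. Each of the $N+d+1$ required linear functionals is then maximized and minimized over it by binary search.

Parametrizing $\Pi$ and restricting the functionals to it costs $O(d^3+Nd)$. There are at most $(2N)^{d-1}/(d-1)!$ choices of $T$ and signs. Since $2^{d-1}d^3/(d-1)!$ is bounded, the total cost is $O(N^d\log N)$. ∎

## Appendix B. Proof of Proposition 2(b) for $d=1$

Put $z_i=f(x_i)$ and delete repeated points. The *segments* of a CPWL function on $D$ are the maximal closed intervals on which it is affine.

Such a function lies in $DC(p,q)$ if and only if its slope increases at no more than $p-1$ breakpoints and decreases at no more than $q-1$. For necessity, an increase requires a breakpoint of $f^+$ and a decrease requires one of $f^-$. For sufficiency, write the function as an affine function plus multiples of hinges $\max(0,x-b)$, and group the hinges by sign.

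Among the interpolations in $DC(p,q)$, choose $g$ with the fewest segments and, subject to this, the most incidences between segments and data points. Suppose that a segment $J$ contains at most one data point. Then $J\ne D$. Let $a$ be that data point, or the midpoint of $J$ if there is none.

Rotate the line of $J$ about $(a,g(a))$, moving its slope monotonically toward a nearest one among the slopes of the adjacent segments. Keep the other lines fixed, and let each breakpoint bounding $J$ follow the intersection of its two lines. A breakpoint equal to $a$ stays fixed. Any other breakpoint bounding $J$ moves monotonically and is initially not a data point.

Stop at the first moment when a moving breakpoint reaches a data point, a segment shrinks to a point, or the target slope is reached. Before that moment, the breakpoints stay in $D$, all incidences persist, and all slope changes keep their signs. The limit function therefore exists, is continuous, and interpolates the data. It lies in $DC(p,q)$, because slope changes add when breakpoints merge.

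The limit function has either fewer segments than $g$, or equally many segments and more incidences. This contradicts the choice of $g$. Hence every segment of $g$ contains two distinct data points, and $g$ is well-behaved. ∎
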